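# Limits to the estimation of a dimension reduction space under singular designs

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how accurately a $D$-dimensional effective dimension reduction space can be estimated when the covariates lie on a bounded set of dimension $m$. Dimension is measured by local covering numbers and need not be an integer. The observations are independent, the errors are Gaussian, $D$ is known and the link has Hölder smoothness $s>1$. We find an explicit exponent $\gamma(m,D,s)$ such that, under every such design, the local minimax error is at least of order $n^{-\gamma}$, apart from a logarithm in one boundary case. For every positive $m$ below the number of covariates, a random Cantor design attains this bound up to logarithms, uniformly over all subspaces and over non-degenerate links. Every Ahlfors regular design that is uniformly non-flat allows the rate $n^{-(s-1)/(2s)}$, and this is its exact rate when $D>m+2s/(s-1)$. The upper bounds use knowledge of the design distribution only when $m\ge 2s$. When $D>2m$ and $m<2s/(s-1)$, the directions are harder to estimate than the regression function, whatever the design.

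*Keywords:* Dimension reduction; Fractal design; Minimax lower bound; Multi-index model; Outer product of gradients; Whitney extension

## 1. Introduction

Consider a real response $y$ and a covariate $X\in\mathbb R^p$ that are related by

$$y=g(B^{\mathrm T}X)+\varepsilon. \tag{1.1}$$

The link $g$ is unknown, and so is the matrix $B$, which has $D<p$ orthonormal columns. These span the effective dimension reduction (EDR) space. Xia *et al.* (2002) introduced minimum average variance estimation (MAVE) and the outer product of gradients (OPG) method to find this space with few restrictions on the design. Their main finding was that the directions can be estimated faster than the link. Their theorems assume that $X$ has a density. In their Section 3.4 they observed that a density for the indices is enough locally, and they suggested that the method may remain useful without one, as long as tangent planes can be fitted. This paper determines how far such an extension can go.

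Later work has improved the rates for designs that fill out a region. Hristache *et al.* (2001) obtained root $n$ consistency for $D\le3$, and Dalalyan *et al.* (2008) obtained it up to logarithms for $D\le4$. Yuan *et al.* (2023) obtained it for all $D$ when $X$ has a known density with suitable tails. The lower bounds of Lin *et al.* (2021) describe the dependence on $p$ and on the signal strength, and are of order $n^{-1/2}$ in $n$. For designs of low dimension, attention has centred on the regression function, which becomes easier to estimate as the dimension falls (Bickel and Li, 2007; Nakada and Imaizumi, 2020).

The directions behave differently. Suppose that $X$ lies on a set of dimension $m<D$. Two facts are known.

(a) For almost every $B$, the index $B^{\mathrm T}X$ determines $X$ almost surely (see Barański *et al.* (2023)). The efficient score for $B$ contains the factor $X-E(X|B^{\mathrm T}X)$ (Ma and Zhu, 2014), so it vanishes. This is the extreme form of the non-linear confounding studied by Li (1997).

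(b) The map from $B^{\mathrm T}X$ back to $X$ has Hölder properties of order less than 1 (Hunt and Kaloshin, 1999; Barański *et al.*, 2023). These do not decide whether a *smooth* link can absorb a change in $B$.

We show that it cannot always do so, and we find the resulting rate. For a link of smoothness $s>1$, put $k=\max(D-m,0)$, $k_*=2s/(s-1)$ and

$$\gamma=\begin{cases}\dfrac{s}{2s+k}&\text{if }k<k_*\text{ and }k\le m,\\[2mm] \dfrac{s-1+m/k}{2s+m}&\text{if }m<k<k_*,\\[2mm] \dfrac{s-1}{2s}&\text{if }k\ge k_*.\end{cases} \tag{1.2}$$

With independent data, Gaussian errors and non-degenerate links, $\gamma$ is the best exponent that a known design of dimension $m$ can deliver. We prove a lower bound for all such designs and construct one that attains it up to logarithms. If $m<2s$, the design need not be known. To our knowledge, no minimax rates for the EDR space have been published for designs of fractional dimension.

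Section 2 states the rates, Section 3 describes the estimators and Section 4 gives examples. The formal conditions and the proofs of the theorems are in Appendix A.

## 2. Rates for the effective dimension reduction space

### 2.1. The minimax risk

Let $(X_i,y_i)$, $i=1,\dots,n$, be independent observations from model (1.1), with $\varepsilon\sim N(0,\sigma^2)$ independent of $X$ and $\sigma>0$. The *design* is the distribution $\mu$ of $X$. Its support $K$ lies in $\mathbb B(0,1)$, where $\mathbb B(x,r)$ denotes a closed ball. The quantities $p$, $1\le D<p$, $m>0$ and $s>1$ are fixed.

The parameter is a pair $(P,F)$. Here $P=BB^{\mathrm T}$ is an orthogonal projection of rank $D$, and $F(x)=g(B^{\mathrm T}x)$ is a function on $\Omega=\mathbb B(0,2)$ with $F(x)=F(Px)$. Let $\ell=\lceil s\rceil-1$. Let $\|F\|_s$ be the largest of the suprema of $|F|,\|\nabla F\|,\dots,\|\nabla^\ell F\|$ and the Hölder constant of order $s-\ell$ of $\nabla^\ell F$, all on $\Omega$. For a set $\Theta$ of pairs, define

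$$R_n(\mu,\Theta)=\inf_{\hat P}\ \sup_{(P,F)\in\Theta}E\|\hat P-P\|.$$

The norm is the spectral norm, and $\hat P$ may depend on $\mu$.

For upper bounds the link must vary in all $D$ directions. For $0<\lambda\le L$, let $\Theta(L,\lambda)$ consist of the pairs with $\|F\|_s\le L$ and

$$\max_{x\in K}|w^{\mathrm T}\nabla F(x)|\ge\lambda\quad\text{for every unit vector }w\text{ in the range of }P. \tag{2.1}$$

This holds if the $D$th largest eigenvalue of $E\{\nabla F(X)\nabla F(X)^{\mathrm T}\}$ is at least $\lambda^2$.

Our lower bounds are local. Call $(P_0,F_0)$ a *smooth interior point* of $\Theta$ if $F_0$ extends to an infinitely differentiable function on $\mathbb R^p$ and $\Theta$ contains every pair for which $\|P-P_0\|+\|F-F_0\|_s$ is sufficiently small. Any smooth pair whose gradients on $K$ span the range of $P_0$ is such a point of $\Theta(L,\lambda)$, for large $L$ and small $\lambda$.

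### 2.2. A lower bound for every design

**Theorem 1.** Suppose that $K$ has dimension at most $m$ in the sense of condition 1 (in Appendix A), and that $\Theta$ has a smooth interior point. Then there is $c>0$ such that, for all large $n$,

$$R_n(\mu,\Theta)\ge\begin{cases}c\,n^{-\gamma}&\text{if }k\ne k_*,\\ c\,(n\log n)^{-\gamma}&\text{if }k=k_*.\end{cases}$$

In particular, root $n$ consistency cannot hold locally uniformly when $m<D$.

The three cases of equation (1.2) have a common explanation. Tilting the space through an angle $\theta$ changes $F(x)-F(x')$ by about $\theta|x-x'|$. The link can undo this change unless

$$|P(x-x')|^s\le\theta|x-x'|. \tag{2.2}$$

The information about the tilt therefore comes from pairs of design points that satisfy inequality (2.2). In the first case most of it comes from distant pairs. In the second case such pairs typically do not exist, and it comes from a few pairs at an intermediate distance. In the third case it comes from neighbouring points, that is, from gradients.

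### 2.3. A design that attains the bound

Fix $0<m<p$. Take a large integer $N$ such that $\rho=N^{-1/m}\le0.01/\sqrt p$. Let

$$V_1=\{u:0.1\le|u|\le0.2\},\qquad V_2=\mathbb B(0,\rho).$$

Let $V_3,\dots,V_N$ be balls of radius $\rho$ in $\{0.3\le|u|\le0.5\}$ at mutual distances at least $3\rho$. We require $2p$ of them to be centred at $\pm0.4$ times the co-ordinate vectors. There is room for these balls because $N\rho^p\to0$ as $N\to\infty$.

For each non-empty finite word $\omega$ in the letters $1,\dots,N$, draw $u_\omega$ uniformly from $V_i$, where $i$ is the last letter of $\omega$. The draws are independent. For a finite or infinite word, with initial segments $\omega|i$, set

$$x_\omega=\sum_{i\ge1}\rho^{\,i-1}u_{\omega|i}. \tag{2.3}$$

Hold the draws fixed, and let $\mu$ be the distribution of $x_\omega$ for an infinite word with independent uniform letters.

**Theorem 2.** Let $0<m<p$. Every realization of this design satisfies conditions 1–3 (in Appendix A). For almost every realization, and for all $D<p$, $s>1$, $L$ and $\lambda$, there is a finite $C$ such that

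$$R_n\{\mu,\Theta(L,\lambda)\}\le C\left\{\frac{(\log n)^{1+6s/m}}{n}\right\}^{\gamma},\qquad n\ge2.$$

Thus the exponent in theorem 1 cannot be improved for any such $m$, $D$ or $s$. One design serves for all $D$ and $s$, and no subspace is excluded. The constant $C$ may depend on the realization.

### 2.4. A rate that is guaranteed

Dimension alone gives no upper bound, since $K$ might lie in a hyperplane. We add two requirements. The first is Ahlfors regularity: balls of radius $r$ centred in $K$ have probability of order $r^m$ (condition 2). The second is that $K$ is uniformly non-flat at every location and scale (condition 3). This is a quantitative form of the requirement that tangent planes can be fitted. Write $\gamma_0=(s-1)/(2s)$.

**Theorem 3.** Suppose that conditions 2 and 3 (in Appendix A) hold and that $\Theta\subset\Theta(L,\lambda)$.

(a) $R_n(\mu,\Theta)=O(n^{-\gamma_0})$.

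(b) Suppose also that $\Theta$ has a smooth interior point $(P_0,F_0)$. Then $R_n(\mu,\Theta)$ is of exact order $n^{-\gamma_0}$ if $D>m+k_*$. The same is true if every neighbourhood of $P_0$ contains a projection $P$ such that, for some $c_P>0$,

$$|P(x-x')|\ge c_P|x-x'|\qquad(x,x'\in K). \tag{2.4}$$

Property (2.4) says that the index determines $X$ in a Lipschitz manner, so the confounding is complete. The space is nevertheless estimable, with an exponent that does not involve $p$, $D$ or $m$.

## 3. Methods of estimation

### 3.1. Pairwise comparison of convex models

The upper bounds come from an estimator of the type studied by Birgé (2006), built from tests between convex sets (Donoho and Liu, 1991; Goldenshluger *et al.*, 2015). Let $\nu$ be either $\mu$ or the empirical distribution $\mu_n$ of the covariates. Fix a resolution $\epsilon\le1/8$.

*Step 1 (cells).* Take a maximal $\epsilon$-separated set of projections of rank $D$. Take also a finite subset of $\{F:\|F\|_s\le L\}$, not depending on $\epsilon$, whose gradients approximate those of all members within $\lambda/8$ uniformly on $\Omega$. Such a subset exists because $s>1$. For each combination $a=(P_a,\Phi_a)$ of one projection and one function, let

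$$\mathcal C_a=\{F:\ \|F\|_s\le L,\ \ |\nabla F-\nabla\Phi_a|\le\lambda/8\ \text{ and }\ |(I-P_a)\nabla F|\le L\epsilon\text{ on }\Omega\}.$$

This set is convex, and compact in the supremum norm. Retain $a$ if $\mathcal C_a$ is non-empty and, for every unit $w$ in the range of $P_a$, the maximum of $|w^{\mathrm T}\nabla\Phi_a|$ over the support of $\nu$ is at least $\lambda/2$.

*Step 2 (tests).* For two retained cells, let $\theta_{ab}=\|P_a-P_b\|$ and let $\Delta_{ab}$ be the distance between $\mathcal C_a$ and $\mathcal C_b$ in $L^2(\nu)$. Appendix A.5 gives a test that declares one of the two the winner. If $F$ lies in either cell, that cell loses with probability at most

$$\pi_{ab}=\exp\left\{1-\frac{n\Delta_{ab}^2}{128(L^2+\sigma^2)}\right\}. \tag{3.1}$$

When $\nu=\mu_n$ this probability is conditional on the covariates.

*Step 3 (selection).* Let $W(a)$ be the largest $\theta_{ab}$ among the cells $b$ that beat $a$, or 0 if there are none. Choose $\hat a$ to minimize $W$ and put $\hat P=P_{\hat a}$. If no cell is retained, choose $\hat P$ arbitrarily.

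We use the value of $\epsilon\in\{2^{-3},\dots,2^{-n-3}\}$ that minimizes

$$U(\epsilon)=\epsilon+\max_a\sum_b\theta_{ab}\pi_{ab}. \tag{3.2}$$

This choice does not involve the responses.

**Theorem 4.** Suppose that $m<2s$. Under the assumptions of theorem 2 or of theorem 3(a), the estimator with $\nu=\mu_n$ attains the upper bound of that theorem. It depends only on the data and on $D$, $s$, $L$, $\lambda$ and $\sigma$.

### 3.2. Outer product of averaged gradients

The preceding estimator is not practical. The guaranteed rate can be reached by a small change to the OPG method. Fix $\delta\in(0,1]$ such that

$$L\delta^{\min(1,s-1)}\le\lambda/8. \tag{3.3}$$

Let $h=n^{-1/(2s)}$, and let $z_1,\dots,z_J$ be a maximal $h$-separated subset of the covariate values. Fit a polynomial of degree $\ell$ by least squares to the data in $\mathbb B(z_j,2h)$, and let $\hat b_j$ be its gradient at $z_j$. Let $\bar b_j$ be the average of those $\hat b_i$ for which $|z_i-z_j|\le\delta/2$. Finally, let $\tilde P$ project on the $D$ leading eigenvectors of

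$$\hat\Sigma=J^{-1}\sum_j\bar b_j\bar b_j^{\mathrm T}.$$

Averaging gradients before taking outer products is an idea found in Hristache *et al.* (2001).

**Theorem 5.** Suppose that conditions 2 and 3 (in Appendix A) hold with $m<2s$. Then $E\|\tilde P-P\|=O(n^{-\gamma_0})$ uniformly over $\Theta(L,\lambda)$.

## 4. Examples

### 4.1. Example 1

Xia *et al.* (2002) assumed three derivatives of the link. For $s=3$ we have $k_*=3$, and the guaranteed rate is $n^{-1/3}$.

Under condition 1, the regression function can be estimated in $L^2(\mu)$ at the rate $(\log n/n)^{s/(2s+m)}$. This follows from truncated least squares with polynomials on the $O(h^{-m})$ grid cubes of side $h$ that meet $K$ (Györfi *et al.* (2002), theorem 11.3). Table 1 compares this exponent with $\gamma$.

**Table 1.** Best exponent $\gamma$ for the directions when $s=3$ and $p>5$

| $m$ | $D=1$ | $D=2$ | $D=3$ | $D=4$ | $D=5$ | $s/(2s+m)$ |
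|---|---|---|---|---|---|---|
| 1/2 | 6/13 | 14/39 | 22/65 | 1/3 | 1/3 | 6/13 |
| 1 | 1/2 | 3/7 | 5/14 | 1/3 | 1/3 | 3/7 |
| 2 | 1/2 | 1/2 | 3/7 | 3/8 | 1/3 | 3/8 |

In general, $\gamma<s/(2s+m)$ exactly when $D>2m$ and $m<k_*$. In this range the directions converge more slowly than the regression function, in the minimax sense, under every design satisfying condition 1.

### 4.2. Example 2

Fix $0<m<D$ and a projection $P_0$, and let $\rho=N^{-1/m}$. Since $N\rho^D\to0$, for large $N$ there are points $v_1,\dots,v_N$ of $\mathbb B(0,1/2)$, not all in one hyperplane, with $|P_0(v_i-v_j)|\ge3\rho$ for $i\ne j$. In equation (2.3), take $u_\omega=v_i$ whenever $\omega$ ends in $i$.

Condition 2 follows as in Appendix A.4. Condition 3 holds because $K$ lies in no hyperplane and each of its pieces is a scaled copy of $K$. If two words first differ in place $i$, the corresponding points satisfy $|x-x'|\le2\rho^{i-1}$ and $|P_0(x-x')|\ge\rho^i$. Hence $P_0$ has property (2.4), and the exact rate near $P_0$ is $n^{-\gamma_0}$.

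Among designs that satisfy conditions 2 and 3 with a given $m<D$, the worst exponent is therefore $\gamma_0$ and the best is $\gamma$. Dimension determines the exponent within this class if and only if $D\ge m+k_*$.

### 4.3. Example 3

Exponential smoothing of binary variables produces singular designs. Let the $\zeta_j$ be independent and uniform on $\{-1,1\}^p$, let $0<\rho<1/2$, and put

$$X=(1-\rho)p^{-1/2}\sum_{j\ge0}\rho^j\zeta_j.$$

The support consists of $2^p$ disjoint scaled copies of itself and lies in no hyperplane. Conditions 2 and 3 therefore hold, with $m=p\log2/\log(1/\rho)$.

Suppose that $3^p\rho^D<1$. Every non-zero difference of points of $K$ is a multiple of an element of

$$Z=\Big\{\sum_{j\ge0}\rho^jd_j:\ d_j\in\{-1,0,1\}^p,\ d_0\ne0\Big\}.$$

This compact set omits 0. For each $l$ it is covered by $3^{pl}$ balls of radius $O(\rho^l)$ centred in $Z$. By inequality (A.1) below, a uniformly distributed $P$ annihilates a point of $Z$ with probability $O(3^{pl}\rho^{Dl})$, which tends to 0. So almost every $P$ has property (2.4), and theorem 3(b) applies at every smooth interior point.

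For $p=2$, $D=1$, $\rho=0.1$ and $s=3$, the exact exponent is $1/3$. The random design of the same dimension has an exponent of about 0.47.

## 5. Conclusions

A density is not needed for estimating the EDR space, and nor is positive semiparametric information. Smoothness of the link and non-flatness of a regular design are enough to give the exponent $(s-1)/(2s)$. Pairs of points with nearly equal indices can raise it as far as $\gamma$ and no further.

The proof of theorem 1 also covers dependent covariates with common distribution $\mu$, provided that they are independent of the errors. The upper bounds in theorems 2, 3 and 5 use only $E(\varepsilon|X)=0$ and $\mathrm{var}(\varepsilon|X)\le\sigma^2$.

We have not determined the exact logarithmic factors, or the cost of not knowing $\mu$ when $m\ge2s$. Nor have we shown that MAVE itself attains any of these rates.

## Appendix A

### A.1. Assumptions and remarks

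*Condition 1:* there is a constant $C$ such that, for all $x\in K$ and $0<h\le r$, the set $K\cap\mathbb B(x,r)$ can be covered by $C(r/h)^m$ balls of radius $h$.

*Condition 2:* there is a constant $C$ such that $C^{-1}r^m\le\mu\{\mathbb B(x,r)\}\le Cr^m$ for all $x\in K$ and $0<r\le1$.

*Condition 3:* there is $c_0>0$ such that, for all $x\in K$, $0<r\le1$ and unit vectors $w$, some $x'\in K\cap\mathbb B(x,r)$ satisfies $|w^{\mathrm T}(x'-x)|\ge c_0r$.

Condition 1 is the bound used to define the Assouad dimension, and it follows from condition 2. By changing $C$, we may take the centres of a covering in the set being covered. Condition 3 is equivalent to the hyperplane diffuseness of Broderick *et al.* (2012).

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the design and the parameter set, but not on $n$ or on the points, scales and cells under discussion. The symbol $\asymp$ denotes equality up to such constants.

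Put

$$\xi=\frac{\max(k-m,0)}m,\qquad\gamma_1=\frac{s+(s-1)\xi}{k+2s(1+\xi)}.$$

Then $\gamma_1$ equals the first expression in equation (1.2) when $k\le m$ and the second when $k>m$. Also $\gamma_1>\gamma_0$ if and only if $k<k_*$. Hence $\gamma=\max(\gamma_0,\gamma_1)$.

If $P$ has the rotation invariant distribution and $z\ne0$, then $|Pz|^2/|z|^2$ has a beta distribution with parameters $D/2$ and $(p-D)/2$. Therefore

$$\Pr(|Pz|\le t|z|)\le Ct^D\qquad(t>0). \tag{A.1}$$

### A.2. The lower bounds

For a projection $P$ and $0<\theta\le1/2$, let $T(x)$ be the largest value of $|x-x'|$ among the points $x'\in K$ that satisfy inequality (2.2).

**Lemma 1.** For every unit vector $v$ there is a function $\psi$ on the range of $P$, with Hölder norm of order $s$ at most $C(D,s)$, such that

$$|\psi(Px)-\theta v^{\mathrm T}x|\le C\theta T(x)\qquad(x\in K).$$

*Proof.* Choose a maximal set $\mathcal N\subset K$ in which no two distinct points satisfy inequality (2.2). Its points are more than $\theta^{1/(s-1)}$ apart, so it is finite, and $P$ is injective on it. Define $\psi(Px)=\theta v^{\mathrm T}x$ for $x\in\mathcal N$. On $P\mathcal N$ we then have $|\psi|\le1$ and $|\psi(z)-\psi(z')|\le|z-z'|^s$.

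By Whitney's theorem (Stein (1970), chapter VI, theorem 4), a function on a closed subset of $\mathbb R^D$ with these two properties has an extension of Hölder norm at most $C(D,s)$ whose derivatives of orders $1,\dots,\ell$ vanish on that subset. Take this extension.

Given $x\in K$, maximality provides $x'\in\mathcal N$ satisfying inequality (2.2). Taylor's formula at $Px'$ gives

$$|\psi(Px)-\theta v^{\mathrm T}x|\le C|P(x-x')|^s+\theta|x-x'|\le C\theta T(x).\qquad\square$$

The next proof applies, at all scales together, a covering argument of the kind used by Hunt and Kaloshin (1999) and Barański *et al.* (2022). The power $D-m$ for the frequency of near coincidences was conjectured for chaotic time series by Schroer *et al.* (1998).

**Lemma 2.** Assume condition 1, and let $\mathcal U$ be a non-empty open set of projections. For each $0<\theta\le1/2$ there is $P\in\mathcal U$ with

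$$\theta^2\int T^2\,\mathrm d\mu\le C\theta^{1/\gamma}.$$

If $k=k_*$, the right-hand side must be multiplied by $\log(1/\theta)$. The constant depends on $\mathcal U$ but not on $\theta$.

*Proof.* If $k=0$, then $\gamma=1/2$ and it suffices that $T\le2$. Let $k=D-m>0$ and draw $P$ from the invariant distribution. Put

$$r_0=\theta^{1/(s-1)},\qquad t_r=(\theta r^{1-s})^{1/s},$$

and let $r$ range over the values $2^ir_0\le4$, $i\ge0$. Then $t_r\le1$ and $(rt_r)^s=\theta r$.

For $x\in K$, let $\mathcal E(x,r)$ be the event that some $x'\in K$ has

$$r/4\le|x-x'|\le2r,\qquad|P(x-x')|\le2rt_r.$$

Cover the part of $K$ in this annulus by $Ct_r^{-m}$ balls of radius $rt_r$ centred in it. On $\mathcal E(x,r)$, one of the centres $z$ satisfies $|P(x-z)|\le12t_r|x-z|$. By inequality (A.1),

$$\Pr\{\mathcal E(x,r)\}\le Ct_r^k. \tag{A.2}$$

If $r/2<T(x)\le r$, then $\mathcal E(z,r)$ occurs for every $z\in K$ within $rt_r/4$ of $x$. Covering $K$ by $C(rt_r)^{-m}$ balls of this radius gives

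$$\Pr\{r/2<T(x)\le r\text{ for some }x\in K\}\le Cr^{-m}t_r^{k-m}. \tag{A.3}$$

Define $t_*=\theta^{1/\{s+(s-1)\xi\}}$ and $r_*=t_*^\xi$, so that $t_{r_*}=t_*$. Let $M\ge4$. If $k\le m$, then $r_*=1$ and no scale exceeds $Mr_*$. If $k>m$, the bound (A.3) is at most $C(r_*/r)^m$ for $r\ge r_*$, so its sum over $r>Mr_*$ is at most $CM^{-m}$. Fix $M$ to make this sum less than $\Pr(\mathcal U)/3$. Outside an event of that probability,

$$T(x)^2\le r_0^2+\sum_{r\le Mr_*}r^2\,\mathbf 1_{\mathcal E(x,r)}\qquad\text{for all }x\in K.$$

Integrate the right-hand side with respect to $\mu$, and apply inequality (A.2) and Markov's inequality. We find a $P\in\mathcal U$ for which

$$\theta^2\int T^2\,\mathrm d\mu\le C\sum_{r_0\le r\le Mr_*}\theta^2r^2t_r^k.$$

The summands are proportional to $r^{2(1-k/k_*)}$. At $r_0$ the summand equals $\theta^{1/\gamma_0}$. At $r_*$ it equals $(r_*t_*)^{2s}t_*^k=\theta^{1/\gamma_1}$. If $k\ne k_*$, the geometric sum is bounded by a constant times the larger of these. If $k=k_*$, there are $O\{\log(1/\theta)\}$ equal terms. $\square$

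*Proof of theorem 1.* Let $(P_0,F_0)$ be a smooth interior point. Take a neighbourhood $\mathcal U$ of $P_0$ and a number $\eta\in(0,1)$. Choose $P$ by lemma 2, unit vectors $w$ in its range and $v$ in its kernel, and $\psi$ by lemma 1. Define

$$F_1(x)=F_0\{Px+\eta\theta(v^{\mathrm T}x)w\},\qquad F_2(x)=F_0\{Px+\eta\psi(Px)w\}.$$

Let $P_1$ project on the row space of $P+\eta\theta wv^{\mathrm T}$. Then $F_1=F_1\circ P_1$, $F_2=F_2\circ P$ and

$$\|P_1-P\|=\eta\theta(1+\eta^2\theta^2)^{-1/2}\ge\eta\theta/2.$$

Both inner maps are within $C(\|P-P_0\|+\eta)$ of $x\mapsto P_0x$ in the norm $\|\cdot\|_s$. Composition with the smooth function $F_0$ is continuous in that norm. We can therefore fix $\mathcal U$ and $\eta$, independently of $\theta$, so that $(P_1,F_1)$ and $(P,F_2)$ both belong to $\Theta$.

The Kullback–Leibler divergence between the two sample distributions is

$$\mathrm{KL}=\frac n{2\sigma^2}\int(F_1-F_2)^2\,\mathrm d\mu\le Cn\theta^2\int T^2\,\mathrm d\mu.$$

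This is bounded if $\theta=n^{-\gamma}$, or if $\theta=(n\log n)^{-\gamma}$ when $k=k_*$. The two error probabilities of any test sum to at least $\exp(-\mathrm{KL})/2$ (Tsybakov (2009), section 2.4). Hence $R_n\ge c\theta$. $\square$

*Proof of the lower bounds in theorem 3(b).* The case $D>m+k_*$ is contained in theorem 1. In the other case, fix $P\in\mathcal U$ with property (2.4). Then $T\le C\theta^{1/(s-1)}$ on $K$, and the preceding proof applies with $\theta=n^{-\gamma_0}$. $\square$

### A.3. Local polynomials on a non-flat design

Assume conditions 2 and 3. When $m<2s$, fix $\beta$ with $1/(2s)<\beta<1/m$, and let $\mathcal A_n$ be the event that

$$cr^m\le\mu_n\{\mathbb B(x,r)\}\le Cr^m\qquad(x\in K,\ n^{-\beta}\le r\le1).$$

For suitable constants, $\Pr(\mathcal A_n)=1-O(n^{-1})$. To see this, apply Chernoff's bounds to the balls with dyadic radii between $n^{-\beta}/4$ and 4, centred on a minimal $n^{-\beta}/2$-net of $K$. There are polynomially many, and each has expected count at least $cn^{1-\beta m}$.

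**Lemma 3.** Let $0<h\le1/2$. Suppose either that $\nu=\mu$, or that $\nu=\mu_n$, the event $\mathcal A_n$ occurs and $hn^\beta$ is sufficiently large.

(a) For $x\in K$ and every polynomial $Q$ of degree at most $\ell$,

$$\int_{\mathbb B(x,2h)}Q^2\,\mathrm d\nu\ge ch^m\sup_{\mathbb B(x,h)}Q^2.$$

(b) There is a constant $A$ with the following property. Let $\|H\|_s\le2L$, and suppose that $\sup_{\mathbb B(x,h)}|H|\ge Ah^s$ at $J$ points $x\in K$ that are at least $h/4$ apart. Then

$$\int H^2\,\mathrm d\nu\ge cJh^{2s+m}.$$

*Proof.* We first show that the supremum of $|Q|$ on $\mathbb B(x,h)$ is at most $C$ times its supremum on $K\cap\mathbb B(x,h)$. This is a form of the Markov inequality of Jonsson and Wallin (1984), and we include the short argument.

Rescale so that $x=0$, $h=1$ and $\sup_{\mathbb B(0,1)}|Q|=1$. All derivatives of $Q$ are then bounded by $C$ on $\mathbb B(0,2)$. Let $e_j$ be the largest absolute value of a partial derivative of order $j$ on $K\cap\mathbb B(0,2^{-j})$. Apply condition 3 in the direction of the gradient of such a derivative. Taylor's formula gives

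$$c_0re_{j+1}\le2e_j+Cr^2\qquad(0<r\le2^{-j-1}).$$

If $e_0$ could be arbitrarily small, then so could $e_1,\dots,e_\ell$ simultaneously. This is impossible, because they bound the coefficients of $Q$. Thus $|Q|\ge c$ at some point of $K\cap\mathbb B(0,1)$, and $|Q|\ge c/2$ on a ball of fixed radius about that point. Undoing the scaling and using the lower bound on the mass of this ball proves (a).

For (b), let $Q$ be the Taylor polynomial of $H$ at $x$, so that $|H-Q|\le Ch^s$ on $\mathbb B(x,2h)$. By (a) and the upper bound on mass, the $L^2(\nu)$ norm of $H$ on this ball is at least $\{c(A-C)-C\}h^{s+m/2}$. For large $A$ this exceeds $h^{s+m/2}$. The $J$ balls have bounded overlap, and (b) follows. $\square$

### A.4. Near coincidences in the random design

The design is related to the randomly perturbed attractors of Jordan *et al.* (2007). Statements about intersections of random fractals that hold for all directions at once appear in Shmerkin and Suomala (2018). We need a count that remains valid when exact coincidences are absent, and we prove it directly.

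For a word $\omega$ of length $j$, let $K_\omega$ be the set of points whose words begin with $\omega$. Then $K_\omega\subset\mathbb B(x_\omega,\rho^j)$. The sets $V_i$ are at least $3\rho$ apart, so distinct pieces of level $j$ are at least $\rho^j$ apart. Each has mass $N^{-j}=\rho^{jm}$. This proves condition 2. The $2p$ prescribed balls give $K_\omega$ a width of at least $(0.8/\sqrt p-4\rho)\rho^j$ in every direction. This proves condition 3.

For an integer $l\ge2$, put $t=\rho^l$ and $q=t^{D-2m}$. Let $j$ be the least integer with $N^j\min(1,q)\ge l^3$, and put $r=\rho^j$. Since $\min(1,q)=t^{m\xi}$,

$$r\asymp l^{-3/m}t^\xi. \tag{A.4}$$

**Lemma 4.** Almost surely, for all $\kappa\in(0,0.01]$ and $\delta\in(0,1]$ there are $c>0$ and $l_0$ with the following property. Let $l\ge l_0$, let $x_0\in K$, let $P$ be any projection of rank $D$ and let $v$ be a unit vector in its kernel. Then $K\cap\mathbb B(x_0,\delta/2)$ contains at least $cl^{-1}r^{-m}t^{k-m}$ pairs $(x,x')$ with

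$$|P(x-x')|\le4rt,\qquad|x-x'-0.15rv|\le2\kappa r. \tag{A.5}$$

The pairs are disjoint, and all their points are at least $rt$ apart.

*Proof.* It suffices to treat rational $\kappa$ and $\delta$. Take $l$ so large that $3t\le\kappa$.

*One piece.* Fix $(P,v)$ and a word $\alpha$ of length $j$. Form a bipartite graph whose two classes of vertices are the words of length $l$ beginning with 1 and with 2. The pair $e=(\omega,\omega')$ belongs to the edge set $\mathcal G$ if

$$z_e=\frac{x_{\alpha\omega}-x_{\alpha\omega'}}r\in\mathcal Z=\{z:|Pz|\le t,\ |z-0.15v|\le\kappa\}.$$

The vector $z_e$ is the sum of $u_{\alpha1}$ and an independent vector of length at most $3\rho$. Every translate of $\mathcal Z$ by such a vector lies in $V_1$. Hence $\Pr(e\in\mathcal G)=\mathrm{vol}(\mathcal Z)/\mathrm{vol}(V_1)\asymp t^D$. There are $N^{2l-2}$ candidate pairs, so $E|\mathcal G|\asymp q$.

Let $f\ne e$ be another candidate, and let $i$ be the first place at which either of its words differs from the corresponding word of $e$. One of the variables $u$ enters $z_f$ with coefficient $\pm\rho^{i-1}$ and does not enter $z_e$. Its projection has a bounded density on the range of $P$. Conditioning on all the other variables gives

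$$\Pr(f\in\mathcal G\mid e\in\mathcal G)\le C\rho^{(l-i)D}.$$

There are at most $N^{2(l-i+1)}$ such $f$, and at most $2N^{l-i+1}$ of them share a vertex with $e$. Let $d(e)$ count the edges that share a vertex with $e$, including $e$ itself. Summing over $i$,

$$E(|\mathcal G|\mid e\in\mathcal G)\le Cl(1+q),\qquad E\{d(e)\mid e\in\mathcal G\}\le Cl\max(1,t^{D-m}).$$

Let $d_*$ be twice the last bound, so that $q/d_*\asymp l^{-1}t^{k-m}$. Let $Y_\alpha$ count the edges with $d(e)\le d_*$. By Markov's inequality and the first of the two bounds,

$$EY_\alpha\ge\tfrac12E|\mathcal G|\ge cq,\qquad EY_\alpha^2\le Clq(1+q).$$

Greedy selection gives at least $Y_\alpha/d_*$ edges with no vertices in common.

*Many pieces.* Fix $j_0$ with $2\rho^{j_0}\le\delta/2$. For large $l$ we have $j\ge j_0$. The variables $Y_\alpha$, for the $M=N^{j-j_0}$ words $\alpha$ that extend a given word of length $j_0$, are independent, identically distributed and non-negative. Chernoff's method, with $\exp(-u)\le1-u+u^2/2$ for $u\ge0$, gives

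$$\Pr\Big(\sum_\alpha Y_\alpha\le\tfrac12M\,EY_\alpha\Big)\le\exp\left\{-\frac{M(EY_\alpha)^2}{8EY_\alpha^2}\right\}\le\exp(-cl^2).$$

The last step uses the definition of $j$. Outside this event there are at least $cl^{-1}r^{-m}t^{k-m}$ disjoint edges in all.

*All directions.* The pairs $(P,v)$ have a $t$-net of size at most $\exp(Cl)$. Take a union bound over this net and over the words of length $j_0$. By the Borel–Cantelli lemma, almost surely the count holds for all of them once $l$ is large.

Given arbitrary $(P,v)$ and $x_0$, use a point of the net within $t$ in both components, and the piece of level $j_0$ that contains $x_0$. For each selected edge choose $x\in K_{\alpha\omega}$ and $x'\in K_{\alpha\omega'}$. These are within $rt$ of $x_{\alpha\omega}$ and $x_{\alpha\omega'}$, which gives inequalities (A.5). The chosen points lie in distinct pieces of level $j+l$, so they are at least $rt$ apart. $\square$

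### A.5. The upper bounds in theorems 2–4

Take $\nu=\mu$ for theorems 2 and 3. For theorem 4 take $\nu=\mu_n$ and argue conditionally on the covariates, on the event $\mathcal A_n$. Its complement contributes $O(n^{-1})$ to the risk. We may assume that $n$ is large.

*The tests.* If $\Delta=\Delta_{ab}$ is 0, any rule satisfies the bound (3.1). Otherwise let $F^*\in\mathcal C_a$ and $G^*\in\mathcal C_b$ attain the distance, and put $\phi=(F^*-G^*)/\Delta$. By convexity there is a number $\tau$ such that $\int\phi F\,\mathrm d\nu\ge\tau+\Delta/2$ on $\mathcal C_a$ and $\int\phi F\,\mathrm d\nu\le\tau-\Delta/2$ on $\mathcal C_b$.

When $\nu=\mu_n$, compare $n^{-1}\sum_i\phi(X_i)y_i$ with $\tau$. The statistic is normal with variance $\sigma^2/n$, so the error probability is at most $\exp\{-n\Delta^2/(8\sigma^2)\}$.

When $\nu=\mu$, use the familiar median-of-means device. The variable $\phi(X)y$ has mean $\int\phi F\,\mathrm d\mu$ and variance at most $S=L^2+\sigma^2$. Form groups of size $n_0=\lceil32S/\Delta^2\rceil$, which is at most $36S/\Delta^2$ because $\Delta\le2L$. Compare each group mean with $\tau$ and take a majority vote. Each group errs with probability at most $1/8$, by Chebyshev's inequality. The vote errs with probability at most $\exp(-9\lfloor n/n_0\rfloor/32)$, by Hoeffding's inequality. Both tests therefore satisfy the bound (3.1).

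*The risk is at most $U(\epsilon)$.* Let $(P,F)\in\Theta(L,\lambda)$. Choose $a$ with $\|P_a-P\|\le\epsilon$ and $|\nabla F-\nabla\Phi_a|\le\lambda/8$. Since $\nabla F=P\nabla F$, we have $F\in\mathcal C_a$. For a unit $w$ in the range of $P_a$, we have $|Pw|\ge7/8$, so inequality (2.1) gives $\max_K|w^{\mathrm T}\nabla\Phi_a|\ge3\lambda/4$. On $\mathcal A_n$ the sample is $n^{-\beta}$-dense in $K$. Thus $a$ is retained for either choice of $\nu$.

If $\hat a\ne a$, one of the two beats the other, and so

$$\theta_{a\hat a}\le\max\{W(a),W(\hat a)\}=W(a).$$

Since $EW(a)\le\sum_b\theta_{ab}\pi_{ab}$, the risk is at most $U(\epsilon)$. It remains to bound $U$ at one suitable resolution.

*A direction that separates two cells.* Let $a$ and $b$ be retained, with $\theta=\theta_{ab}\ge16L\epsilon/\lambda$. Take any $F\in\mathcal C_a$ and $G\in\mathcal C_b$, and put $H=F-G$.

The projections have equal rank, so there is a unit $v$ in the kernel of $P_b$ with $|P_av|=\theta$. Put $w=P_av/\theta$. After changing the sign of $v$ if necessary, there is $x_0\in K$ with $w^{\mathrm T}\nabla\Phi_a(x_0)\ge\lambda/2$. With $\delta$ as in inequality (3.3), it follows that $w^{\mathrm T}\nabla F\ge\lambda/4$ on $\mathbb B(x_0,\delta)$. Now

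$$v^{\mathrm T}\nabla H=\theta w^{\mathrm T}\nabla F+v^{\mathrm T}(I-P_a)\nabla F-v^{\mathrm T}(I-P_b)\nabla G.$$

By the definition of the cells,

$$v^{\mathrm T}\nabla H\ge\lambda\theta/8\quad\text{and}\quad|(I-P_b)\nabla H|\le3L\theta\qquad\text{on }\mathbb B(x_0,\delta). \tag{A.6}$$

*Separation under conditions 2 and 3.* Suppose that $\theta\ge n^{-\gamma_0}$. Take $h=c\theta^{1/(s-1)}$, with $c$ so small that $h\le\delta/2$ and $\lambda\theta h/8\ge Ah^s$. For $x\in K\cap\mathbb B(x_0,\delta/2)$, integrating inequality (A.6) from $x-hv$ to $x+hv$ shows that $\sup_{\mathbb B(x,h)}|H|\ge Ah^s$.

By condition 2 there are at least $ch^{-m}$ such points that are $h$ apart. Also $h\ge cn^{-1/(2s)}$, so lemma 3(b) applies for either $\nu$. Hence

$$\Delta_{ab}^2\ge ch^{2s}\ge c\theta^{1/\gamma_0}. \tag{A.7}$$

*Separation for the random design.* Suppose that $\theta\ge n^{-\gamma_1}$. Apply lemma 4 to $(P_b,v,x_0)$ with $\kappa=\lambda/(1000L)$. Enlarge $l_0$ so that $r\le\delta$ and $h=4rt\le1/2$ for $l\ge l_0$.

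For a pair $(x,x')$ from that lemma, put $z=(I-P_b)(x-x')$. The vector $z-0.15rv$ lies in the kernel of $P_b$ and has length at most $2\kappa r$. The segment from $x'$ to $x'+z$ lies in $\mathbb B(x_0,\delta)$. By inequalities (A.6),

$$H(x'+z)-H(x')\ge(0.15\lambda/8-6\kappa L)r\theta\ge\lambda r\theta/100.$$

Also $|x'+z-x|\le h$. So $|H|$ reaches $\lambda r\theta/200$ within distance $h$ of $x$ or of $x'$. This value is at least $Ah^s$ if $\theta\ge C_1r^{s-1}t^s$, for a suitable constant $C_1$.

Take the least $l\ge l_0$ with this property. By expression (A.4), successive values of $r^{s-1}t^s$ have bounded ratios. Since $\theta\le1$, it follows that

$$\theta\le Cr^{s-1}t^s\le Ct^{s+(s-1)\xi}.$$

Consequently $l\le C\log n$ and $h\ge c(\log n)^{-3/m}n^{-1/(2s)}$, so lemma 3(b) again applies for either $\nu$. Using one point from each pair,

$$\Delta_{ab}^2\ge cl^{-1}r^{-m}t^{k-m}(rt)^{2s+m}\ge cl^{-1-6s/m}t^{k+2s(1+\xi)}\ge\frac{c\,\theta^{1/\gamma_1}}{(\log n)^{1+6s/m}}. \tag{A.8}$$

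*Summation.* Choose a dyadic $\epsilon\in[\epsilon_n,2\epsilon_n]$. When using inequality (A.7) take $\epsilon_n=n^{-\gamma_0}$. When using inequality (A.8) take $\epsilon_n=\{(\log n)^{1+6s/m}/n\}^{\gamma_1}$. Both exponents are at most $1/2$, so

$$n\Delta_{ab}^2\ge c(\theta_{ab}/\epsilon)^2\qquad\text{whenever }\theta_{ab}\ge16L\epsilon/\lambda.$$

By a volume bound in the space of matrices, at most $Cu^{p^2}$ cells $b$ have $\theta_{ab}\le u\epsilon$, for any $u\ge1$. Equation (3.2) now gives

$$U(\epsilon)\le C\epsilon+C\epsilon\sum_{u=1}^\infty u^{p^2+1}\exp(-cu^2)\le C\epsilon.$$

The first choice of $\epsilon_n$ proves theorem 3(a). The better of the two choices proves theorem 2, since $\gamma=\max(\gamma_0,\gamma_1)$ and the event in lemma 4 does not involve $s$, $L$ or $\lambda$. The case $\nu=\mu_n$ proves theorem 4. $\square$

### A.6. Proof of theorem 5

Condition on the covariates, on the event $\mathcal A_n$, and let $n$ be large. By lemma 3(a), every polynomial $Q$ of degree at most $\ell$ satisfies

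$$|\nabla Q(z_j)|^2\le\frac C{nh^{m+2}}\sum_{X_i\in\mathbb B(z_j,2h)}Q(X_i)^2,$$

and the least squares fit is unique. Least squares is an orthogonal projection, so the linear map from the local responses to $\hat b_j$ has squared norm at most $C/(nh^{m+2})$.

The window contains at most $Cnh^m$ observations, and the Taylor remainder of $F$ there is at most $Ch^s$. Therefore

$$|E\hat b_j-\nabla F(z_j)|\le Ch^{s-1},\qquad E|\hat b_j-E\hat b_j|^2\le\frac C{nh^{m+2}}.$$

The points $z_j$ are $h$-separated and $2h$-dense in $K$. By condition 2, $J\asymp h^{-m}$, and every ball of radius $\delta/2$ centred in $K$ contains at least $cJ$ of them. Each window meets a bounded number of others, and fits in disjoint windows are independent.

Let $b_j^*$ be the average of $\nabla F(z_i)$ over the indices that define $\bar b_j$. Then

$$E|\bar b_j-b_j^*|^2\le Ch^{2s-2}+\frac C{nh^2}\le Ch^{2s-2}.$$

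With $\Sigma=J^{-1}\sum_jb_j^*b_j^{*\mathrm T}$, it follows that $E\|\hat\Sigma-\Sigma\|\le Ch^{s-1}$.

Each $b_j^*$ lies in the range of $P$. For a unit $w$ in that range, choose $x_0$ attaining the maximum in inequality (2.1). By inequality (3.3), $|w^{\mathrm T}b_j^*|\ge7\lambda/8$ whenever $|z_j-x_0|\le\delta/2$. Thus $\Sigma$ has the same range as $P$, and its non-zero eigenvalues are at least $c$. The Davis–Kahan inequality (Yu *et al.*, 2015) gives $\|\tilde P-P\|\le C\|\hat\Sigma-\Sigma\|$. Since $h^{s-1}=n^{-\gamma_0}$ and $\Pr(\mathcal A_n)=1-O(n^{-1})$, the theorem follows. $\square$
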